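# A FUNCTIONAL LIMIT LAW FOR THE INCREMENTS OF THE MINIMUM VOLUME ELLIPSOID PROCESS

Claude

*Autonomous unpublished manuscript*

In dimension $d\ge2$ the role of the shortt is played by the smallest ellipsoid, or ball, containing a fraction $t$ of the sample. We determine the almost sure local behaviour of its volume, for $t$ away from 0 and 1, when the distribution is elliptical (spherical in the case of balls) with a smooth decreasing profile. The main result is a functional limit law for regular bandwidths of any order from $\log n/n$ to $(\log n/n)^{1/3}$. Although the volume process converges weakly to a Brownian bridge, its local laws differ from the classical ones. For bandwidths in this range of larger order than $\log n/n$, the constant for the oscillation modulus solves an energy problem and is less than 1. The largest standardized gap between the volumes of consecutive minimum volume ellipsoids is asymptotic to $\log n/((d+1)n)$.

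*Key words:* Erdős–Rényi law, generalized quantile process, maximal spacing, minimum volume ellipsoid, oscillation modulus, shortt.

*AMS Subject Classification:* Primary 60F15, 60F17, 62G30; secondary 60D05, 62G35.

## 1. Introduction and the Main Result

Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$, $d\ge2$, with law $P$ and empirical measures $P_n$. Let $\mathbb A$ be the class of closed ellipsoids or the class of closed balls. Writing $|A|$ for volume, put
$$U_n(t)=\inf\{|A|:A\in\mathbb A,\ P_n(A)\ge t\},\qquad U(t)=\inf\{|A|:A\in\mathbb A,\ P(A)\ge t\}.$$
The ellipsoid attaining $U_n(1/2)$ is essentially the robust estimator of Rousseeuw [15]. On the line, $U_n(t)$ is the length of the shortt. The process
$$\delta_n=\sqrt n\,(U_n-U)/U'$$
converges weakly to a Brownian bridge under regularity conditions; see Grübel [11] for the line and Einmahl and Mason [10] in general. Polonik [14] gave Bahadur–Kiefer approximations. The optimal sets themselves converge at rate $n^{-1/3}$; see Davies [5] and Berthet and Einmahl [3].

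For the ordinary empirical and quantile processes, the local behaviour is described by the oscillation laws of Stute [18] and Mason [12], the functional laws of Deheuvels and Mason [6], and the law of the maximal spacing (Slud [17]). Einmahl and Geilen [8] transferred the oscillation law to the shortt by a strong approximation. Their argument needs bandwidths with $a_n(n/\log n)^{1/3}\to\infty$. For smaller bandwidths the random movement of the optimal set is no longer negligible.

This paper treats these smaller bandwidths for $d\ge2$, where we know of no earlier exact result. Throughout, $P$ has density $f_0(|x|)$ with $f_0$ nonincreasing. For ellipsoids this covers elliptical laws, by affine invariance. Let $r(t)$ be the radius of the centred ball of probability $t$. We fix $0<\eta<1/2$ and assume that $f_0$ is $C^2$, with $f_0'<0$, on a neighbourhood of $[r(\eta),r(1-\eta)]$. Then $\tau=U''/(2U')$ is positive on $[\eta,1-\eta]$. The bandwidths satisfy
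$$a_n\downarrow0,\quad na_n\uparrow,\quad \beta_n:=\Big(\frac{2\log(1/a_n)}{na_n}\Big)^{1/2}\to\beta\in[0,\infty),\quad \frac{a_n}{\beta_n}\to\kappa\in[0,\infty).\tag{1}$$
Here $\beta>0$ corresponds to $a_n\sim c\log n/n$, and $\kappa>0$ to $a_n\sim c(\log n/n)^{1/3}$. In between, $\beta=\kappa=0$. Set
$$\bar P_n(t)=\sup\{P_n(A):A\in\mathbb A,\ |A|\le U(t)\},\qquad \gamma_n(t)=\sqrt n(\bar P_n(t)-t),$$
$$\xi_{n,t}(s)=\frac{\gamma_n(t+a_ns)-\gamma_n(t)}{(2a_n\log(1/a_n))^{1/2}},\qquad 0\le s\le1 .$$

We now describe the limit. Let $\nu$ be the uniform law on the unit sphere $S$. Let $\mathcal W$ consist of the restrictions to $S$ of the polynomials of degree at most 2 (ellipsoids) or at most 1 (balls), with the $L^2(\nu)$ norm $\|\cdot\|$. Let $\mathcal V$ be the subspace of functions of mean zero. On the cylinder $S\times\mathbb R$ we use the measure $\nu(d\theta)\,dy$. For $\phi$ on the cylinder, $w\in\mathcal W$ and $k\ge0$, define
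$$g_\phi(w)=\int_S\int_0^{w(\theta)}\phi(\theta,y)\,dy\,\nu(d\theta),\qquad \Phi_k\phi(s)=\sup_{v\in\mathcal V}\{g_\phi(s+v)-k\|v\|^2\}.$$
Let $h(x)=x\log x-x+1$ for $x\ge0$ and $h(x)=\infty$ for $x<0$, and put
$$I_0(\phi)=\int\phi^2,\qquad I_\beta(\phi)=\frac2{\beta^2}\int h(1+\beta\phi)\quad(\beta>0).$$
Let $\mathcal C$ be the class of bounded measurable $\phi$ with bounded support. Finally, let $\mathcal K(k,\beta)$ be the closure in $C[0,1]$ of
$$\{\Phi_k\phi-\Phi_k\phi(0):\ \phi\in\mathcal C,\ I_\beta(\phi)\le1\}.$$

**Theorem 1.1.** *Under the above assumptions, with probability one,*
$$\{\xi_{n,t}:\eta\le t\le1-\eta\}\ \longrightarrow\ \bigcup_{\eta\le t\le1-\eta}\mathcal K(\kappa\tau(t),\beta)$$
*in the Hausdorff distance induced by the supremum norm. If $\beta=0$, the same holds with $\gamma_n$ replaced by $-\delta_n$.*

**Remark 1.** For $\kappa=0$ the limit is distribution-free. If instead $a_n(n/\log n)^{1/3}\to\infty$, then (6) below shows that $\gamma_n$ can be replaced by a uniform empirical process, as in [8].

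**Remark 2.** The boundaries of two distinct ellipsoids meet in a set of surface measure zero, whereas two intervals may share an endpoint. This is how $d\ge2$ enters, through (4). We make no claim for $d=1$.

Section 2 derives the laws of the oscillation modulus and the maximal spacing. Section 3 contains the proof of Theorem 1.1.

## 2. Applications

We first note three facts.

- The class $\{I_\beta\le1\}$ is uniformly integrable. Hence the functions $s\mapsto g_\phi(s+v)$ are equicontinuous, and $\mathcal K(k,\beta)$ is compact.
- Since $|g_\phi(w)|\le\|\phi\|_2\|w\|^{1/2}$, for $k>0$ the supremum defining $\Phi_k\phi$ may be restricted to a bounded set. It is continuous in $(k,\phi)\in(0,\infty)\times L^2$.
- The *shear* $\phi(\theta,y)\mapsto\phi(\theta,y-w_0(\theta))$ preserves $I_\beta$ and translates $g_\phi$ by $w_0$, up to an additive constant.

Put $\Delta=d+1$ for ellipsoids and $\Delta=2$ for balls.

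**Lemma 2.1.** *Let $q\in1+\mathcal V$ and $x\ge\Delta$. Then $\int\min(q_+,x)\,d\nu\ge1$. If $\Delta<x'<x$ and $\max q\ge x'$, the integral is at least $1+c$, with $c>0$ independent of $q$. Moreover, some nonnegative $q^*\in1+\mathcal V$ has maximum $\Delta$.*

*Proof.* Let $\theta_1,\dots,\theta_\Delta\in S$ be the vertices of a regular simplex (ellipsoids) or an antipodal pair (balls). These are spherical designs [7]: $\sum q(\theta_i)=\Delta$. It follows that $\sum\min(q(\theta_i)_+,x)\ge\Delta$, whether or not some $q(\theta_i)$ exceeds $x$. Averaging over rotations gives the first claim.

The Lipschitz constant of $q$ is at most $C\int|q|\,d\nu\le2C\max q$. So if $\max q\ge x'$, then $q\ge(\Delta+x')/2$ on a cap of fixed size. When $\theta_1$ lies in this cap, the sum is at least $(\Delta+x')/2$. This gives the second claim.

For a unit vector $e$, take $q^*=(1+d\,e\cdot\theta)^2/(d+1)$ for ellipsoids and $q^*=1+e\cdot\theta$ for balls. $\square$

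Our first application concerns the oscillation modulus
$$\omega_{\delta_n}(a)=\sup\{|\delta_n(t')-\delta_n(t)|:\ \eta\le t\le t'\le1-\eta,\ t'-t\le a\}.$$
Write $\chi_w=\mathbf 1\{y\le w(\theta)\}-\mathbf 1\{y\le0\}$, so that $g_\phi(w)=\langle\phi,\chi_w\rangle$. Define
$$\sigma(k)=\inf_V\big\{\|E\chi_{1+V}\|_2+kE\|V\|^2\big\},$$
where $V$ runs over the bounded random elements of $\mathcal V$ with $EV=0$.

**Theorem 2.1.** *If the assumptions of Theorem 1.1 hold with $\beta=0$, then*
$$\lim_{n\to\infty}\frac{\omega_{\delta_n}(a_n)}{(2a_n\log(1/a_n))^{1/2}}=\sigma\Big(\kappa\max_{[\eta,1-\eta]}\tau\Big)\quad a.s.$$
*We have $\Delta^{-1/2}\le\sigma(k)<1$ for all $k\ge0$. For balls in $\mathbb R^3$, $\sigma(0)=3^{-1/4}$, and $\mathcal K(0,0)$ is not a multiple of Strassen's set $\{\zeta:\zeta(0)=0,\ \int\zeta'^2\le1\}$.*

Thus the classical constant 1 is lost exactly at the scale where the condition of [8] fails.

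*Proof.* We first show that
$$\sup\{\Phi_k\phi(0)-\Phi_k\phi(1):\phi\in\mathcal C,\ \|\phi\|_2\le1\}=\sigma(k).$$
For any $v_0\in\mathcal V$ and any $V$, a shear and the Cauchy–Schwarz inequality give
$$\Phi_k\phi(1)\ge E\{g_\phi(1+v_0+V)-k\|v_0+V\|^2\}\ge g_\phi(v_0)-k\|v_0\|^2-\|E\chi_{1+V}\|_2-kE\|V\|^2 .$$
So the supremum is at most $\sigma(k)$.

Conversely, the unit ball of $L^2$ is weakly compact. The minimax theorem therefore gives a $\phi$ in it with $E\{k\|V\|^2-g_\phi(1+V)\}\ge\sigma(k)$ for all $V$. The convex envelope of $v\mapsto k\|v\|^2-g_\phi(1+v)$ is then at least $\sigma(k)$ at 0. A subgradient $v_1$ at 0 satisfies
$$k\|v\|^2-g_\phi(1+v)\ge\sigma(k)+\langle v_1,v\rangle,\qquad v\in\mathcal V .$$
If $k=0$, then $v_1=0$ because $g_\phi$ grows sublinearly. If $k>0$, shear $\phi$ by $-v_1/(2k)$. In both cases $\Phi_k\phi(0)-\Phi_k\phi(1)\ge\sigma(k)$. We pass to $\mathcal C$ by continuity if $k>0$, and by Lemma 3.3 if $k=0$.

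The reflection $\phi(\theta,y)\mapsto-\phi(\theta,1-y)$ gives the same value for increments of the other sign. Scaling $y$ gives the value $s^{1/2}\sigma(ks^{3/2})$ at lag $s$, and this increases in $s$. The limit now follows from Theorem 1.1, used with a slightly larger $\eta$ for the lower bound.

For $V=\pm\varepsilon v$ with a fair sign and small $\varepsilon$, we have $\|E\chi_{1+V}\|_2^2=1-\frac\varepsilon2\int|v|\,d\nu$. Hence $\sigma(k)<1$. The choice $\phi=-\Delta^{-1/2}\mathbf 1\{0<y\le\Delta\}$ and Lemma 2.1 give $\sigma(0)\ge\Delta^{-1/2}$.

For balls in $\mathbb R^3$, take $V(\theta)=\sqrt3\,e\cdot\theta$ with $e$ uniform on $S$. Then $\psi=E\chi_{1+V}$ depends on $y$ only. Let $W,W'$ be independent and uniform on $[-1,1]$. If $v(\theta)=x\cdot\theta$ and $|x|=\lambda$, then
$$2\langle\psi,\chi_{1+v}\rangle=E|1+\sqrt3W|+\big\{E|1+\lambda W'|-E|\sqrt3W-\lambda W'|\big\}.$$
The first term is $2/\sqrt3$. For $\lambda$ in $[0,1]$, $[1,\sqrt3]$ and $[\sqrt3,\infty)$ respectively, the term in braces equals
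$$1-\frac{9+\lambda^2}{6\sqrt3},\qquad\frac{(\sqrt3-\lambda)^3}{6\sqrt3\,\lambda},\qquad 0 .$$
So $\langle\psi,\chi_{1+v}\rangle\ge3^{-1/2}=\|\psi\|_2^2$ for all $v$, and $V$ is optimal by Cauchy–Schwarz.

Now take $\phi=-\operatorname{sign}(y)\psi(|y|)$. Since $|\psi(-y)|\le\psi(y)$ for $y>0$, we have $\Phi_0\phi(\pm1)\le-3^{-1/2}$, while $\Phi_0\phi(0)=0$. Also $\|\phi\|_2^2<2/\sqrt3$, because $\psi$ does not vanish on $y<0$. The Dirichlet integral of $\Phi_0\phi$ over $[-1,1]$ is thus at least $2/3>\sigma(0)^2\|\phi\|_2^2$. After rescaling we obtain an element of $\mathcal K(0,0)$ outside $\sigma(0)$ times Strassen's set. No other multiple has the right maximal supremum norm. $\square$

The second application concerns the finest scale. For ordinary quantiles the limit below is 1.

**Theorem 2.2.** *Under the assumptions on $P$ in Section 1,*
$$\lim_{n\to\infty}\frac n{\log n}\max_{\eta\le j/n\le1-\eta}\frac{U_n((j+1)/n)-U_n(j/n)}{U'(j/n)}=\frac1\Delta\quad a.s.$$

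*Proof.* Let $V_n(t)=\inf\{s:\bar P_n(s)\ge t\}$. Near $[\eta,1-\eta]$ we have $V_n(t)\to t$ uniformly and, eventually, $U_n=U\circ V_n$. So the ratios are, up to factors $1+o(1)$, the lengths of the intervals on which $\bar P_n$ is constant.

Take $a_n=\alpha\log n/n$, so that $\beta^2=2/\alpha$. Suppose that such an interval is longer than $a_n$ infinitely often. By Theorem 1.1, with a slightly smaller $\eta$, some $\zeta\in\mathcal K(0,\beta)$ has $\zeta(1)=-1/\beta$. After a shear, for each $\varepsilon>0$ there is therefore a $\phi$ with $I_\beta(\phi)\le1$ and $g_\phi(q)\le-1/\beta+\varepsilon$ for all $q\in1+\mathcal V$. For $q\ge0$ this says
$$\int_S\int_0^{q(\theta)}(1+\beta\phi)\,dy\,d\nu\le\beta\varepsilon .$$
For $x<\Delta$, the regions under finitely many rotations of $q^*$ cover $S\times[0,x]$. Hence the nonnegative function $1+\beta\phi$ tends to 0 in measure there as $\varepsilon\to0$. Since $h(0)=1$, we get $\alpha x\le1$. This proves the upper bound. The lower bound is proved at the end of Section 3. $\square$

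## 3. Proof of Theorem 1.1

The main step is Proposition 3.1. It says that an event in a thin shell around a nearly optimal set is, up to a factor $n^{o(1)}$, no more likely than around a fixed set.

Write $a=a_n$, $\ell=\log n$, $b=na\beta_n$ and $N_n=nP_n$. The constants $c,C>0$ may change from line to line, and $n$ is large. By (1),
$$c\ell/n\le a\le C(\ell/n)^{1/3},\qquad \beta_nb=2\log(1/a)\asymp\ell,\qquad b\asymp(na\ell)^{1/2}\ge c\ell .$$
We use the inequalities of Bennett and Bernstein. We also use the Vapnik–Chervonenkis (VC) inequality: for $m$ i.i.d. points, the largest deviation over $\mathbb A$ between the empirical and true measures exceeds $\varepsilon$ with probability at most $Cm^Ce^{-cm\varepsilon^2}$. See [16] for all three.

As in [3] and [9], we work on a cylinder. Give $x$ the coordinates $\theta=x/|x|$ and $y=\Pr(|X_1|\le|x|)$, so that $P$ becomes $\nu(d\theta)\,dy$ on $S\times[0,1]$. Each $u\in\mathcal V$ is $e\cdot\theta+\theta^{\mathsf T}B\theta$, with $e\in\mathbb R^d$ and $B$ symmetric of trace zero ($B=0$ for balls). For $z=t+u$, let $A_z$ be the image of the unit ball under
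$$x\mapsto r(t)\big(e/\lambda+\exp(B/\lambda)x\big),\qquad\lambda=r(t)/r'(t).$$
Then $|A_z|=U(t)$, and we call $t$ the *level* of $z$. For a small $r_0>0$, let $Z$ be the set of $z$ with $\|u\|\le r_0$ and $t$ within $2r_0$ of $[\eta,1-\eta]$. We always write $z'=t'+u'$.

**Lemma 3.1.** *For $z,z'\in Z$ we have $A_z=\{y\le Y_z(\theta)\}$, where*
$$\|Y_{z'}-Y_z-(z'-z)\|_\infty\le C(\|u\|+\|u'\|)\|z'-z\|,\tag{2}$$
$$P(A_z)=t-(\tau(t)+o(1))\|u\|^2\quad\text{as }u\to0,\text{ uniformly in }t.\tag{3}$$
*Almost surely, for large $n$, $\bar P_n(t)$ is the maximum of $P_n(A_z)$ over the $z\in Z$ of level $t$. Moreover,*
$$\varpi(\varepsilon):=\sup_{w\in\mathcal W,\ \|w\|=1}\nu(|w|\le\varepsilon)\to0\quad\text{as }\varepsilon\to0.\tag{4}$$

*Proof.* The radial function of $A_z$ is $r(t)(1+u/\lambda+O(\|u\|^2))$. The map $z\mapsto Y_z$ is $C^2$, and its differential at $u=0$ is the identity. This gives (2). Expanding the volume constraint $\int U(Y_z)\,d\nu=U(t)$ to second order gives (3).

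If $|A|=U(t)$, then $t-P(A)$ is the integral of $|f_0(|x|)-f_0(r(t))|$ over $A\triangle A_t$. When this is small, $A$ is close to $A_t$ in measure, and hence in its parameters. So the sets of volume $U(t)$ that are not indexed by $Z$ have $P(A)\le t-c$. The VC inequality rules them out.

A polynomial that is not identically zero on $S$ vanishes only on a $\nu$-null set, since $d\ge2$. Compactness gives (4). $\square$

**Lemma 3.2.** *Let $N$ be a Poisson process, or the counting measure of an i.i.d. sample, with mean measure $\mu\le CnP$. For all $\varepsilon,D>0$ there is a $C'$ such that, with probability at least $1-n^{-D}$, for all $z,z'\in Z$,*
$$|(N-\mu)(A_z)-(N-\mu)(A_{z'})|\le C'\big(\ell\,\mu(A_z\triangle A_{z'})\big)^{1/2}+\varepsilon\ell.\tag{5}$$

*Proof.* Fix $D'$. By Bennett's inequality, a binomial or Poisson variable of mean $x$ deviates by more than $C'(x\ell)^{1/2}+\varepsilon\ell$ with probability at most $n^{-D'}$. Indeed, the second term suffices if $x/\ell$ is below a small constant, and the first term suffices otherwise. Apply this to $A_z\setminus A_{z'}$ and to $\{|y-Y_z|\le C/n\}$, for $z,z'$ in a $1/n$-net of $Z$, and use (2). $\square$

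We collect some consequences of (5) for $\mu=nP$. By (3),
$$N(A_{t+u})-N(A_t)\le-cn\|u\|^2+C(n\ell\|u\|)^{1/2}+\ell.\tag{6}$$
Put $\rho=C_0(\ell/n)^{1/3}$, with $C_0$ so large that, for $D=2$, the right side is negative when $\|u\|>\rho/2$. Let $Z_n$ be the set of $z$ with $\|u\|\le\rho$ and $t$ within $r_0$ of $[\eta,1-\eta]$. Define
$$M_N(t)=\max_{\|u\|\le\rho}N(A_{t+u}).$$
A point $t+u$ attaining this maximum is a *maximizer*. Almost surely $n\bar P_n=M_{N_n}$ eventually.

For $\|u\|,\|u'\|=O(\rho)$ and $\|z-z'\|=O(a)$, (2) and (5) give
$$|N(A_{z'})-N(A_z)-n(t'-t)|\le C_\varepsilon b\,(\|z-z'\|/a)^{1/2}+\varepsilon b.\tag{7}$$
So the functions $\xi_{n,t}$, extended to $s\in[0,2]$, are almost surely uniformly bounded and asymptotically equicontinuous. By (5) the same holds on bounded sets for the local fields
$$G_{N,z}(w)=b^{-1}\{(N-nP)(A_{z+aw})-(N-nP)(A_z)\}.$$
For bounded $w=s+v$,
$$nb^{-1}\{P(A_{z+aw})-P(A_z)-as\}=-\kappa\tau(t)\|v\|^2+o(1).\tag{8}$$
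If $\kappa>0$, this holds for $z=t$ by (3). If $\kappa=0$, it holds uniformly on $Z_n$ by (2), since then $\rho/\beta_n\to0$.

For fixed $L$, define the *shell* $T_z=\{|y-Y_z|\le La\}$. By (2) and (4), for $z,z'\in Z_n$,
$$P(T_z\cap T_{z'})=o(a)\quad\text{if }\|z-z'\|/a\to\infty.\tag{9}$$

Let $\Gamma$ be the set of points of $Z_n$ whose level and whose coordinates in a fixed basis of $\mathcal V$ are multiples of $a/\ell$. Call $z\in\Gamma$ a *$K$-leader* of $N$ if, for all $z'\in\Gamma$ of the same level,
$$N(A_{z'})-N(A_z)\le K\big\{\ell^2(na)^{1/2}+\ell^{-2}(n\|z-z'\|)^{1/2}\big\}.\tag{10}$$
If (7) holds and $z$ is within $O(a)$ of a maximizer, of any level, then the left side of (10) is at most $Cb$. To see this, move $z'$ to the level of that maximizer and apply (7) twice. In particular such a $z$ is a 1-leader.

Take a Poisson process with mean measure $nP(dx)\,d\omega$, where $\omega>0$ is a mark. Let $\Pi$ consist of the positions of its points with $\omega\le1$.

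**Proposition 3.1.** *Fix $m$, $K$ and $L$. Let $\mathbf z=(z_1,\dots,z_m)$ run over the $m$-tuples in $\Gamma$ of a given level. Let $B_{\mathbf z}$ be an event determined by the marked points in $\bigcup_iT_{z_i}$. Then, uniformly in the level,*
$$\sum_{\mathbf z}\Pr(B_{\mathbf z},\text{ all }z_i\text{ are }K\text{-leaders of }\Pi)\le n^{o(1)}\max_{\mathbf z}\Pr(B_{\mathbf z})+n^{-2}.$$

The proof adds points that are too few to be detected, but from which $\mathbf z$ can be recovered. Counting maximizers and adding cheap drifts are familiar from persistence problems [2], [13]. The recovery is the successive decoding of information theory [4].

*Proof.* We first show that
$$\sum_{\mathbf z}\Pr(\text{all }z_i\text{ are }K\text{-leaders of }\Pi)\le n^{o(1)}.\tag{11}$$
Put $\varphi_z=(n(a+Y_z-y))^{-1/2}\mathbf 1_{A_z}$ and $\mu_z=n\varphi_zP$. Then $0\le\varphi_z\le1$ and $n\int\varphi_z^2\,dP\le2\ell$. Every $v\in\mathcal V$ is at least $c\|v\|$ on a set of measure at least $c$. Integrating in $y$ and using (2), we find for points of the same level
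$$\mu_z(A_z)-\mu_z(A_{z'})\ge c(n\|z-z'\|)^{1/2}-2(na)^{1/2},\qquad \mu_z(A_{z'}\triangle A_{z''})\le C(n\|z'-z''\|)^{1/2}.\tag{12}$$

Let $\varepsilon_i=\ell^{-1-i/(m+1)}$. Call $\mathbf z$ *admissible* for a configuration $N$ if each $z_i$ is within $a\ell^{11}$ of the first grid point of this level, in a fixed order, that maximizes
$$F_i(z)=N(A_z)-\sum_{j<i}\varepsilon_j\mu_{z_j}(A_z).$$
Choosing $z_1,z_2,\dots$ in turn shows that at most $\ell^C$ tuples are admissible for any $N$.

Fix $\mathbf z$, and let $\Xi$ be an independent Poisson process with mean measure $\sum_i\varepsilon_i\mu_{z_i}$. By (5) and (12), with probability at least $1/2$ all its centred increments between $z$ and $z'$ are at most $\ell^{-2}(n\|z-z'\|)^{1/2}+C\ell^3$ in absolute value. Suppose that this happens and that all $z_i$ are $K$-leaders of $\Pi$. Then for $N=\Pi+\Xi$,
$$F_i(z)-F_i(z_i)\le C\ell^3(na)^{1/2}+\Big(C\ell^{-2}+C\sum_{j>i}\varepsilon_j-c\varepsilon_i\Big)(n\|z-z_i\|)^{1/2}.$$
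The factor in large parentheses is at most $-\ell^{-2}$. So the right side is negative when $\|z-z_i\|>a\ell^{11}$, and $\mathbf z$ is admissible for $\Pi+\Xi$.

Put $\varphi=\sum_i\varepsilon_i\varphi_{z_i}$. For fixed $p>1$, the density of the law of $\Pi+\Xi$ with respect to that of $\Pi$ has $p$-th moment
$$\exp\Big(n\int\{(1+\varphi)^p-1-p\varphi\}\,dP\Big)\le e^{C_p/\ell}.$$
There are at most $n^C$ tuples. By Hölder's inequality, applied twice, the left side of (11) is at most
$$4\sum_{\mathbf z}\Pr(\mathbf z\text{ is admissible for }\Pi)^{1-1/p}\le4n^{C/p}\ell^C .$$
Since $p$ is arbitrary, (11) follows.

Now obtain $\tilde\Pi$ from $\Pi$ by resampling the points in $\bigcup_iT_{z_i}$. It has the law of $\Pi$ and is independent of $B_{\mathbf z}$. Apply (5) to the old and to the new points. Outside an event of probability $2n^{-D}$, resampling changes the left side of (10) by $O(b)$, so the $K$-leaders of $\Pi$ are $(K+1)$-leaders of $\tilde\Pi$. Take $D$ large and use (11) with $K+1$. $\square$

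When $\kappa=0$, the maximizers at neighbouring levels may form several distant clusters. The next lemma shows that one function $\phi$ accounts for all of them.

**Lemma 3.3.** *Suppose that $\sum_{i\le m}I_\beta(\phi_i)\le1$ and that each $\Phi_0\phi_i$ is finite. Let $c_1,\dots,c_m\in\mathbb R$. On any finite set, $\max_i(c_i+\Phi_0\phi_i)$ can be approximated by functions $\mathrm{const}+\Phi_0\phi$ with $\phi\in\mathcal C$ and $I_\beta(\phi)\le1$.*

*Proof.* Since $\phi_i\in L^1+L^2$, we have $\int_{|y|\le R}|\phi_i|=o(R^{1/2})$. For small $\delta>0$ put
$$\phi_i'=\big\{(1-\delta)\phi_i\mathbf 1\{|\phi_i|\le R'\}-\delta(4mR)^{-1/2}\operatorname{sign}y\big\}\mathbf 1\{|y|\le R\},$$
with $R'$ so large that the truncation at $R'$ costs at most $1/R$ in $L^1$. For large $R$ we have $\inf\beta\phi_i'>-1$ and, by convexity, $\sum I_\beta(\phi_i')<1$.

If $\|w\|_\infty\le R$, then
$$g_{\phi_i'}(w)=(1-\delta)g_{\phi_i}(w)-\delta(4mR)^{-1/2}\int|w|\,d\nu+O(1/R).$$
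Otherwise $\int\min(|w|,R)\,d\nu\ge cR$, and so $g_{\phi_i'}(w)\le-c\delta R^{1/2}$. Hence $\Phi_0\phi_i'\to(1-\delta)\Phi_0\phi_i$ as $R\to\infty$. It therefore suffices to treat the $\phi_i'$.

Choose $H$ with $H+c_i+\int_0^y\phi_i'\ge1$ everywhere, and put
$$\Psi_i(\theta,y)=\Big(H+c_i+\int_0^y\phi_i'(\theta,x)\,dx-\varepsilon|y|\Big)_+,\qquad \bar\Psi_i(w)=\int\Psi_i(\theta,w(\theta))\,d\nu .$$
As $\varepsilon\downarrow0$, we have $I_\beta(\partial_y\Psi_i)\to I_\beta(\phi_i')$ and $\sup_v\bar\Psi_i(s+v)\uparrow H+c_i+\Phi_0\phi_i'(s)$. Fix a small $\varepsilon$. By (4), $\bar\Psi_i(w)\to0$ as $\|w\|\to\infty$.

Take $v_1,\dots,v_m\in\mathcal V$ far apart, and let $\phi=\partial_y\max_i\Psi_i(\theta,y-v_i(\theta))$. Then $\phi\in\mathcal C$ and $I_\beta(\phi)\le\sum I_\beta(\partial_y\Psi_i)<1$. Up to a constant, $g_\phi(w)$ lies between the maximum and the sum of the numbers $\bar\Psi_i(w-v_i)$. For each $w$, all but at most one of these numbers are uniformly small. $\square$

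**Proposition 3.2.** *The following holds almost surely. Whenever $t_n\to t_0\in[\eta,1-\eta]$ along a subsequence, a further subsequence of $\xi_{n,t_n}$ converges uniformly to an element of $\mathcal K(\kappa\tau(t_0),\beta)$.*

*Proof.* Put $n_j=\lceil\exp(j^{1/8})\rceil$. Let $\Pi_j=N_{\pi_j}$, where $\pi_j$ is Poisson with mean $n_j$ and independent of the observations. For $n_j\le n<n_{j+1}$ we use the grid of index $n_j$. Almost surely $|\pi_j-n_j|\le n_j^{1/2}\ell$ and $|n-\pi_j|\le n\ell^{-7}$ eventually.

Apply (5) to all stretches of consecutive observations among the first $2n_j$. It shows that the centred increments of $N_n$ and $N_{\pi_j}$ differ by at most $C\ell^{-3}(n\|z-z'\|)^{1/2}+\varepsilon\ell$. On a common level their centrings differ by at most
$$Cn\ell^{-7}\rho\|z-z'\|\le\ell^{-3}(n\|z-z'\|)^{1/2}.$$
Also $a_n/a_{n_j}\to1$ by (1). So, almost surely:

(i) grid points within $O(a)$ of a maximizer for $N_n$ are eventually 1-leaders of $\Pi_j$;

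(ii) $G_{N_n,z}-G_{\Pi_j,z}\to0$ uniformly in $z\in\Gamma$ and in bounded $w$.

Let $n=n_j$. Fix $m$, $\varepsilon>0$, and finitely many $w_l\in\mathcal W$ and reals $c_{il}$. For a tuple $\mathbf z$ put
$$\psi=\sum_{i,l}c_{il}\big(\mathbf 1_{A_{z_i+aw_l}}-\mathbf 1_{A_{z_i}}\big).$$
By the exponential Markov inequality for $\beta_n\int\psi\,d\Pi_j$, the bound
$$\sum_{i,l}c_{il}G_{\Pi_j,z_i}(w_l)\le\frac{1+\varepsilon}2+\frac1{a\beta_n^2}\int(e^{\beta_n\psi}-1-\beta_n\psi)\,dP\tag{13}$$
fails with probability at most $a^{1+\varepsilon}$. There are $O(\ell/a)$ levels. By Proposition 3.1, the probability that (13) fails for some tuple of 1-leaders of a common level is at most $n_j^{-c}$, which is summable in $j$. Thus almost surely (13) holds eventually for all such tuples, for each choice of the data from a countable dense family.

Now let $t_n\to t_0$ and $k=\kappa\tau(t_0)$. We pass to subsequences freely. By equicontinuity, $\xi_{n,t_n}\to\zeta\in C[0,1]$. Fix a finite set $\Sigma\subset[0,1]$ containing 0, and choose maximizers at the levels $t_n+a_ns$, $s\in\Sigma$. They split into $m$ clusters, with distances $O(a)$ within clusters and of larger order between clusters. Represent the clusters by grid points $z_i$ within $O(a)$ of them, on the grid level nearest to $t_n$. If $\kappa>0$, then $m=1$ and we take $z_1$ with $u=0$.

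The fields $G_{N_n,z_i}$ converge locally uniformly to continuous functions $g_i$. By (7) and (8) there are constants $c_i$ such that
$$c_i+g_i(s+v)-k\|v\|^2\le\zeta(s),\qquad 0\le s\le1,\ v\in\mathcal V.\tag{14}$$
For each $s\in\Sigma$, equality holds for some $i$ and $v$.

Put $\Lambda(\psi)=\beta^{-2}\int(e^{\beta\psi}-1-\beta\psi)$, read as $\frac12\int\psi^2$ if $\beta=0$. By (i), (ii), (2) and (9), we may pass to the limit in (13). This gives
$$\sum_{i,l}c_{il}\,g_i(w_l)\le\frac12+\sum_i\Lambda\Big(\sum_lc_{il}\chi_{w_l}\Big),$$
first on the countable family and then, by continuity, for all data. The left side is therefore a well-defined linear functional of the $m$-tuple $(\sum_lc_{il}\chi_{w_l})_i$.

By the Hahn–Banach theorem, this functional extends to $\mathcal C^m$ with the convex majorant $\frac12+\sum_i\Lambda(\psi_i)$. Applying the majorant to large multiples of the $\psi_i$ shows that the extension is continuous under bounded convergence in measure on bounded sets. So it has locally integrable densities $\phi_i$, and $g_i=g_{\phi_i}$. Since $\frac12I_\beta$ is the convex conjugate of $\Lambda$, we get $\sum_iI_\beta(\phi_i)\le1$.

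By (14), $\zeta=\max_i(c_i+\Phi_k\phi_i)$ on $\Sigma$. Apply Lemma 3.3 if $k=0$, and continuity if $k>0$. Then $\zeta$ can be approximated on $\Sigma$ by elements of the compact set $\mathcal K(k,\beta)$. As $\Sigma$ is arbitrary, $\zeta\in\mathcal K(k,\beta)$. $\square$

For the opposite inclusion we plant a deviation around a maximizer and compare the planted law with the original one, in the spirit of [1]. Let $\phi$ be of one of two types:

(A) $\phi\in\mathcal C$, with $I:=I_\beta(\phi)<1$ and $\inf\beta\phi>-1$;

(B) $\phi=-\beta_n^{-1}\mathbf 1\{0<y\le x\}$, with $\beta>0$ and $I:=2x/\beta^2<1$.

Choose $L$ so that $\phi=0$ for $|y|>L$. Let $\Pi^z$ consist of the positions of the marked points with
$$\omega\le1+\beta_n\phi\big(\theta,(y-Y_z(\theta))/a\big).$$
For a grid level $t$, put $z(t)=t$ if $\kappa>0$. If $\kappa=0$, let $z(t)$ be the first grid point of level $t$ that maximizes $\Pi(A_z)$; it is a 1-leader.

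**Proposition 3.3.** *Let $J\subset(\eta,1-\eta)$ be a nondegenerate compact interval. For each grid level $t\in J$, let $\mathcal E_t$ be a set of configurations $N$ defined in terms of the increments of $M_N$ on $[t,t+a]$. Suppose that $\Pr(\Pi^{z(t)}\in\mathcal E_t)\to1$ uniformly in $t$. Then almost surely $N_n\in\bigcup_t\mathcal E_t$ eventually.*

*Proof.* Consider a block of levels in $J$ of length $\rho$, and let $\mathcal E$ be the union of the $\mathcal E_t$ over this block. It suffices to prove
$$\Pr(\Pi\in\mathcal E)\ge\rho n^c.\tag{15}$$
Indeed, $\mathcal E$ depends only on the points whose $y$-coordinate is within $C\rho$ of the block. So there are at least $c/\rho$ independent blocks, and all of them fail with probability at most $\exp(-cn^c)$. Conditioning $\Pi$ to have $n$ points multiplies this bound by $O(\sqrt n)$, and the Borel–Cantelli lemma applies.

Let $\mathcal L_z$ be the density of the law of $\Pi^z$ with respect to that of $\Pi$. Fix a small $\varepsilon>0$. In case (A), let $B_z=\{a^{-I+\varepsilon}\le\mathcal L_z\le a^{-I-\varepsilon}\}$. In case (B), let $B_z$ be the set of configurations with no point in $\{Y_z<y\le Y_z+xa\}$. Let $B_z^+$ be the set of configurations that differ on $T_z$ in at most $\delta b$ points from one in $B_z$. For small $\delta>0$,
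$$\Pr(\Pi^z\notin B_z)\le n^{-c},\qquad\mathcal L_z\le a^{-I-\varepsilon}\text{ on }B_z,\qquad\Pr(\Pi\in B_z^+)\le a^{I-2\varepsilon}.\tag{16}$$
In case (A), $\log\mathcal L_z(\Pi^z)$ has mean $(I+o(1))\log(1/a)$ and variance $O(\ell)$, and each point contributes $O(\beta_n)$. Bernstein's inequality gives the first bound. Since $B_z^+\subset\{\mathcal L_z\ge a^{-I+2\varepsilon}\}$, Markov's inequality gives the third. In case (B), $\Pi^z\in B_z$ surely, $\mathcal L_z=e^{xna}$ on $B_z$, and the third bound is a Poisson lower tail.

If $\kappa>0$, then $z(t)$ is nonrandom and $a\asymp\rho$. So (16) gives $\Pr(\Pi\in\mathcal E_t)\ge a^{I+\varepsilon}/2$, which implies (15).

Let $\kappa=0$, and let $m_n\ge\rho/a$ be the number of grid levels in the block. Let $Q(N)$ be the number of 2-leaders $z$ of $N$ in the block for which $N\in B_z$. With probability tending to one, the following three statements hold.

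- For all $z\in\Gamma$, the processes $\Pi^z$ and $\Pi$ differ in at most $\ell b$ points. This count is Poisson with mean $O(b)$.
- Whenever $\|z'-z\|\ge a\ell$, at most $\delta b$ of these points lie in $T_{z'}$. By (9) this count is Poisson with mean $o(b)$, and $b\ge c\ell$, so a union bound applies.
- At most $m_na^{I-3\varepsilon}$ points $z'$ of the block are 3-leaders of $\Pi$ with $\Pi\in B_{z'}^+$. This follows from Proposition 3.1, (16) and Markov's inequality.

On this event, every $z'$ counted by $Q(\Pi^z)$ is either within $a\ell$ of $z$ or among the points in the third statement. Hence, for all $z$,
$$Q(\Pi^z)\le Q^*:=\ell^C+m_na^{I-3\varepsilon}.$$
Also $z(t)$ is then a 2-leader of $\Pi^{z(t)}$. By Proposition 3.1 and (16), $\Pi^{z(t)}\in B_{z(t)}$ with probability tending to one. Summing over $t$ and over the possible values of $z(t)$, we obtain
$$\begin{aligned}\frac{m_n}2&\le\sum_z\Pr\big(\Pi^z\in\mathcal E\cap B_z,\ z\text{ is a 2-leader of }\Pi^z,\ Q(\Pi^z)\le Q^*\big)\\&\le a^{-I-\varepsilon}E\big[Q(\Pi);\ \Pi\in\mathcal E,\ Q(\Pi)\le Q^*\big]\le a^{-I-\varepsilon}Q^*\Pr(\Pi\in\mathcal E).\end{aligned}$$
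So $\Pr(\Pi\in\mathcal E)\ge\frac14\min(\rho\,a^{I+\varepsilon-1}\ell^{-C},\,a^{4\varepsilon})$. This gives (15) for small $\varepsilon$. $\square$

It remains to compute the effect of planting and to invert.

*Proof of Theorem 1.1.* For a fixed $z\in\Gamma$, a fixed $R$, and $\phi$ of type (A) or (B), consider
$$\sup_{\|w\|\le R}|G_{\Pi,z}(w)|,\qquad \sup_{z+aw\in Z_n}\Big|\frac{(\Pi^z-\Pi)(A_{z+aw})-(\Pi^z-\Pi)(A_z)}b-g_\phi(w)\Big|.\tag{17}$$
We claim that each exceeds a given $\varepsilon>0$ with probability at most $n^{-c}$.

For the first, (5) reduces the supremum to finitely many $w$, and Bernstein's inequality applies. For the second, the added points and the deleted points form Poisson processes with total mean $O(b)$. Conditioning on their numbers and using the VC inequality, we may replace them by their mean measures. The quotient then becomes $\int\int_0^{w'}\phi\,dy\,d\nu$, where $w'=(Y_{z+aw}-Y_z)/a$. By (2), $\|w'-w\|_\infty\le C\rho\|w\|$. If $\|w\|\le\rho^{-1/2}$, the difference from $g_\phi(w)$ is $O(\rho^{1/2})$. Otherwise the inner integrals up to $w$ and up to $w'$ agree outside a set of $\nu$-measure at most $\varpi(C\rho^{1/2})$. This proves the claim.

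Both suprema are determined by a shell around $z$. By Proposition 3.1, they are $o_P(1)$ simultaneously at all 1-leaders of any given level $t$.

Let $\kappa=0$ and $z=z(t)$. A maximizer at level $t+as$ lies within $2a$ of a 1-leader of level $t$. By (8), (17) and the definition of $z(t)$,
$$M_\Pi(t+as)=\Pi(A_z)+nas+o_P(b)\tag{18}$$
uniformly in $s\in[0,1]$. The same expansion holds for $\Pi(A_{z+a(s+v)})$ with bounded $v$. By (6), these points lie in $Z_n$ with probability tending to one. Adding the second estimate in (17), we get for $\phi$ of type (A)
$$M_{\Pi^z}(t+as)=\Pi^z(A_z)+nas+b\,\Phi_{\kappa\tau(t)}\phi(s)+o_P(b),\tag{19}$$
uniformly in $s\in[0,1]$. Here (18) gives the upper bound, and bounded $v$ give the lower bound.

If $\kappa>0$, (19) follows directly from (8) and (17). We need only choose $C_0$ so large that $\{\|v\|\le\rho/a\}$ contains the points at which the supremum defining $\Phi_{\kappa\tau(t)}\phi$ is attained.

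Let $t_0\in[\eta,1-\eta]$. Replacing $\phi$ by $(1-\delta)\phi$ shows that functions of type (A) generate a dense subset of $\mathcal K(\kappa\tau(t_0),\beta)$. Apply Proposition 3.3 and (19) with a short interval $J$ near $t_0$. Each element of this dense subset is then almost surely approximated, for all large $n$, by some $\xi_{n,t}$ with $t\in J$. Together with compactness and Proposition 3.2, this proves the theorem for $\gamma_n$.

Now let $\beta=0$, and recall that $V_n$ is the inverse of $\bar P_n$. By (7), the jumps of $\bar P_n$ are $o(a\beta_n)$ and its intervals of constancy have length $o(a)$. Write $V_n(t+as)=V_n(t)+as'$. Then $0\le s'\le2$ by (7), and
$$as=as'+a\beta_n\,\xi_{n,V_n(t)}(s')+o(a\beta_n).$$
By equicontinuity, $s'-s=-\beta_n(\xi_{n,V_n(t)}(s)+o(1))$ uniformly.

Next, $\delta_n(t)=\sqrt n\,F(t,V_n(t)-t)$, where $F(t,x)=(U(t+x)-U(t))/U'(t)$. We have $\partial_xF=1+O(|x|)$ and $\partial_tF=O(|x|)$. The VC inequality gives $V_n(t)-t=O((\ell/n)^{1/2})=o(\beta_n)$ uniformly, almost surely. So the normalized increment function of $-\delta_n$ at $t$ is $\xi_{n,V_n(t)}+o(1)$.

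Proposition 3.2 applies to the levels $V_n(t)$, $\eta\le t\le1-\eta$. These levels are $o(a)$-dense in every $J$, so the approximation just proved also applies to them. This gives the theorem for $-\delta_n$. $\square$

*End of the proof of Theorem 2.2.* Let $a_n=\alpha\log n/n$ with $\alpha\Delta<1$. Choose $\Delta<x'<x<1/\alpha$ and $\phi$ of type (B), so that $I=\alpha x$. Let $z=z(t)$, and consider $z+aq\in Z_n$ with $q\in1+\mathcal V$.

If $\max q\le x'$, then $\|q\|$ is bounded and (2) gives $Y_{z+aq}\le Y_z+xa$. Since $\Pi^z$ has no points between $Y_z$ and $Y_z+xa$, we get $\Pi^z(A_{z+aq})\le\Pi^z(A_z)$.

If $\max q>x'$, then (17), (18) and Lemma 2.1 give, uniformly in $q$,
$$\Pi^z(A_{z+aq})-\Pi^z(A_z)\le na\Big(1-\int\min(q_+,x)\,d\nu\Big)+o_P(b)\le-cna+o_P(na).$$

Hence $M_{\Pi^z}(t+a)\le M_{\Pi^z}(t)$ with probability tending to one. By Proposition 3.3, almost surely for all large $n$ the nondecreasing function $\bar P_n$ is constant on $[t,t+a_n]$ for some $t\in J$. Letting $\alpha\uparrow1/\Delta$ gives the lower bound. $\square$
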